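\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\wO}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A quantum query speedup for every small-memory\\ estimator built from i.i.d.\ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo estimator turns independent draws from a simulator into an answer. Quantum speedups are known when the estimator is an average, and for particular non-linear problems. We show that small memory is enough. Our cost is the number of coherent calls to a simulator that takes no input; other gates are not counted. If a classical algorithm reads $n$ i.i.d.\ samples in one pass and keeps $s$ bits, then its output distribution can be sampled, up to small error, with $\wO(n^{2/3}s^{1/3})$ calls. This is optimal up to logarithmic factors for $s$ between order $\log^2 n$ and $n$, so a quadratic speedup is not always available. If the algorithm instead merges summaries of $n^{o(1)}$ bits along a binary tree, with one rule per level, then $n^{1/2+o(1)}$ calls suffice. Both upper bounds come from a way of \emph{recycling} quantum samples: after a one-time cost of $O(\ell)$ calls, any $s$-bit function of $\ell$ fresh samples can be generated repeatedly, and coherently, at $\wO(\sqrt{\ell s})$ calls per use.
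\end{abstract}

\section{Introduction}

The expensive part of a Monte Carlo computation is often the simulator that produces the samples. To estimate the mean of a random variable with standard deviation $\sigma$ to accuracy $\eps$, a classical computer runs the simulator $O(\sigma^2/\eps^2)$ times. A quantum computer needs only $O(\sigma/\eps)$ runs \cite{BHMT,Mon,KO}.\footnote{The notation $\wO$ hides factors polylogarithmic in the parameters of the statement, including inverse accuracies and inverse failure probabilities.}

Blanchet, Hamoudi, Szegedy and Wang \cite{BHSW} asked whether this gain survives when the target depends \emph{non-linearly} on the distribution. They proved that it does for Lipschitz nested expectations, by replacing the inner sample average of a multilevel estimator with a quantum subroutine. Their method has been extended to repeated nesting \cite{SWB} and to stochastic games \cite{Raat}. Speedups are also known for vector means \cite{CHJ}, stochastic optimization \cite{SZ} and entropy-type functionals \cite{CGLWW}. Each of these algorithms uses the structure of its own problem.

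We ask what remains true without such structure. We are handed a classical estimator as a program, and we want to reproduce its output with fewer calls to the simulator. We make no assumption on smoothness, bias or moments. The answer is governed by how much the program remembers, and by the order in which it combines its samples.

\subsection{Streaming and mergeable estimators}

Let $P$ be an unknown distribution on a finite set $\calX$, and let $X_1,X_2,\dots$ be i.i.d.\ samples from $P$. None of our bounds on the number of calls depends on $|\calX|$.

\begin{definition}
An \emph{$(n,s)$-streaming algorithm} starts from a fixed $Z_0\in\{0,1\}^s$. For $t=1,\dots,n$ it draws $Z_t\in\{0,1\}^s$ from a known distribution $h_t(\cdot\mid Z_{t-1},X_t)$. Its output is $Z_n$.
\end{definition}

\begin{definition}
Let $n$ be a power of two. An \emph{$(n,s)$-mergeable algorithm} places $X_1,\dots,X_n$ at the leaves of a complete binary tree. Each leaf computes an $s$-bit summary of its sample, and each internal node computes an $s$-bit summary from those of its two children. Nodes of the same height use the same known rule, which may toss independent coins. The output is the summary at the root.
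\end{definition}

Many estimators in use have one of these forms.
\begin{itemize}[leftmargin=*]
\item Stochastic gradient descent and other stochastic approximation schemes are streaming algorithms. The memory holds the current iterate.
\item A simulation of a queue, an inventory or a hedging strategy driven by i.i.d.\ inputs is a streaming algorithm. The memory holds the state of the system.
\item Sums, extrema, linear sketches and products in a finite semigroup are mergeable. So are many summaries for quantiles and heavy hitters \cite{Merge}.
\end{itemize}

\subsection{Our contribution}

Our main result is that every $(n,s)$-streaming algorithm can be simulated with $\wO(n^{2/3}s^{1/3})$ calls to the simulator. This is a polynomial saving whenever $s\le n^{1-\Omega(1)}$. We are not aware of an earlier general bound below $n$, even for logarithmic $s$.

We also prove a lower bound that matches up to logarithmic factors, for $s$ between order $\log^2n$ and $n$. It holds for a $\{0,1\}$-valued functional whose streaming estimator uses an optimal number of classical samples. For small-memory estimators, the worst-case answer to the question of \cite{BHSW} is therefore the exponent $2/3$ rather than $1/2$. The exponent $1/2$ returns for mergeable algorithms. Table~\ref{tab} lists these bounds and their consequences for mean estimation and multilevel Monte Carlo (MLMC).

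\begin{table}[h]
\centering\small
\caption{Number of calls to an i.i.d.\ simulator, up to logarithmic factors.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Task & Classical & Direct quantum method & This paper\\
\midrule
Run an $(n,s)$-streaming algorithm & $n$ & $n$ & $n^{2/3}s^{1/3}$\\
Run an $(n,n^{o(1)})$-mergeable algorithm & $n$ & $n$ & $n^{1/2+o(1)}$\\
Mean of a statistic of $n$ samples & $n\sigma^2/\eps^2$ & $n\sigma/\eps$ & $n+\sqrt n\,\sigma/\eps$\\
MLMC with $\alpha=\beta=\gamma=1$ & $\eps^{-2}$ & $\eps^{-3/2}$ & $\eps^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds share one mechanism. We keep a pool of quantum samples and extract from it an $s$-bit function of $\ell$ samples, in a way that disturbs only $\wO(s)$ members of the pool. Grover search locates these members, and we replace them. The pool is then as good as new. In the language of \cite{BHSW}, this supplies an ``inside quantum'' subroutine for an arbitrary inner computation.

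Several earlier ideas are close to this one. Nisan and Zuckerman \cite{NZ} recycle the random bits of a small-space computation. There the distribution is known, while ours is the object being estimated. Restoring a state after a measurement goes back to \cite{MW,Farhi} and underlies non-destructive and amortized estimation \cite{HW,CAG}. Generic restoration, however, has a cost that grows polynomially with the number of outcomes, which is $2^s$ here. Aaronson and Rothblum \cite{AR} connect gentle measurements of product states with differential privacy, and Blanc \cite{Blanc} shows that subsampling with short outputs limits what is revealed about a data set. Quantum walk algorithms \cite{Amb,MNRS} also pay once for a pool and then reflect about it cheaply. Combined with amplitude estimation as in \cite{Mon,LN}, that idea gives another route to the last two rows of Table~\ref{tab}. The new ingredient here is the measurement of Lemma~\ref{lem:gentle}, which works for every function and leads to the first two rows.

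Section~\ref{sec:background} recalls the known bounds. Section~\ref{sec:main} states our theorems and describes the algorithm. Section~\ref{sec:app} gives applications, and Section~\ref{sec:lim} discusses limitations. Full proofs are in the Appendix.

\section{Mean estimation and multilevel Monte Carlo}\label{sec:background}

\subsection{Quantum mean estimation}

A \emph{code} for $P$ is a unitary $U$ such that
\[
U\ket0=\ket\psi:=\sum_{x\in\calX}\sqrt{P(x)}\,\ket x\ket{\mathrm{garbage}_x}
\]
for some unit vectors $\ket{\mathrm{garbage}_x}$. Running a classical simulator reversibly on a uniform superposition of seeds gives a code. A \emph{call} is one use of $U$ or $U^\dagger$, possibly controlled.

\begin{theorem}[Kothari and O'Donnell \cite{KO}]\label{thm:KO}
Given a code for a real random variable with variance at most $\sigma^2$, and $0<\eps\le\sigma$, its mean can be estimated within $\eps$ with probability at least $0.99$ using $O(\sigma/\eps)$ calls.
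\end{theorem}

If the random variable is a statistic of $n$ samples, its obvious code makes $n$ calls to $U$, for a total of $O(n\sigma/\eps)$. This is how, for example, the quantum bootstrap of \cite{CMZ} proceeds.

\subsection{Multilevel Monte Carlo}

In MLMC \cite{Giles}, a target $\mu$ is approximated by random variables $\Delta_0,\Delta_1,\dots$ satisfying
\begin{equation}\label{eq:mlmc}
\Big|\mu-\sum_{k\le l}\E\Delta_k\Big|=O(2^{-\alpha l}),\qquad
\operatorname{Var}\Delta_l=O(2^{-\beta l}),\qquad
\operatorname{cost}(\Delta_l)=O(2^{\gamma l}),
\end{equation}
with known constants. As in \cite{BHSW}, we take $\beta,\gamma>0$ and $\alpha\ge\frac12\max\{\beta,\gamma\}$. Up to logarithmic factors, classical MLMC and the quantum-accelerated version of An et al.\ \cite{An} have costs
\[
C_{\rm cl}=\eps^{-2-(\gamma-\beta)_+/\alpha}
\qquad\text{and}\qquad
C_{\rm qa}=\eps^{-1-(\gamma-\beta/2)_+/\alpha}.
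\]
It is shown in \cite{BHSW} that $C_{\rm qa}$ cannot be improved for general levels. In that hard instance, one evaluation of $\Delta_l$ chooses a random row of a matrix and reads all its entries, so its queries are strongly dependent. We will see that the obstruction disappears when the cost of a level comes from independent samples.

\section{Main Algorithm}\label{sec:main}

We work under three assumptions.
\begin{enumerate}
\item We have black-box access to a code $U$ for $P$. In particular, the simulator takes no input.
\item The rules of the classical algorithm are known.
\item Cost means the number of calls to $U$. Gates that do not depend on $U$ are free.
\end{enumerate}
The third assumption is the usual one in query complexity, and we return to it in Section~\ref{sec:lim}. Randomness that the classical algorithm fixes in advance, such as a hash function, does not count as memory, since we can draw it first. Throughout, $n\ge2$, $s\ge1$ and $\delta\in(0,1/2)$. To \emph{simulate an algorithm with error $\delta$} means to sample from a distribution within total variation distance $\delta$ of its output, for every $P$ and every code for $P$.

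\begin{theorem}[Streaming algorithms]\label{thm:stream}
Under Assumptions 1--3, every $(n,s)$-streaming algorithm can be simulated with error $\delta$ using $O\big(n^{2/3}s^{1/3}\log(n/\delta)\big)$ calls.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $C_0$ such that, whenever $C_0\log^2n\le s\le n$, there are a family $\mathcal P$ of distributions and a functional $F:\mathcal P\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item An $(n,s)$-streaming algorithm computes $F(P)$ with probability at least $0.8$. Every classical algorithm that computes it from samples with probability at least $2/3$ needs $\Omega(n)$ samples.
\item Every quantum algorithm that computes $F(P)$ with probability at least $2/3$ needs $\Omega(n^{2/3}s^{1/3}/\log n)$ calls. This holds even if $P$ comes from a classical simulator whose map from seeds to samples can be queried in superposition.
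\end{enumerate}
\end{theorem}

\begin{theorem}[Mergeable algorithms]\label{thm:merge}
There is a constant $C$ such that, under Assumptions 1--3 and for every integer $q\ge1$, every $(n,s)$-mergeable algorithm can be simulated with error $\delta$ using at most
\[
\big(C\sqrt s\,\log(ns/\delta)\big)^{q}\;n^{1/2+2^{-q-1}}
\]
calls. In particular, $n^{1/2+o(1)}$ calls suffice when $s\log(1/\delta)=n^{o(1)}$.
\end{theorem}

\begin{theorem}[Means of non-linear statistics]\label{thm:mean}
Let $T$ be a real-valued, possibly randomized function of $n$ samples. Suppose $\operatorname{Var}T\le\sigma^2$ with $\sigma$ known, and let $0<\eps\le\sigma$. Under Assumptions 1--3, $\E T$ can be estimated within $\eps$ with probability at least $2/3$ using $\wO(n+\sqrt n\,\sigma/\eps)$ calls. If $T$ is a function of the output of an $(n,s)$-streaming algorithm, the first term $n$ can be replaced by $\min\{n,\;s^{1/3}(n\sigma/\eps)^{2/3}\}$.
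\end{theorem}

\begin{corollary}[MLMC]\label{cor:mlmc}
Suppose that \eqref{eq:mlmc} holds and that each $\Delta_l$ is a known, possibly randomized function of $O(2^{\gamma l})$ i.i.d.\ samples from $P$. Under Assumptions 1--3, $\mu$ can be estimated within $\eps$ with probability at least $2/3$ using $\wO(\sqrt{C_{\rm cl}}+\eps^{-\gamma/\alpha})$ calls. If each level in use is computed by a streaming algorithm with $s$ bits, then $\wO(\sqrt{C_{\rm cl}}+s^{1/3}C_{\rm qa}^{2/3})$ calls also suffice.
\end{corollary}

The term $\eps^{-\gamma/\alpha}$ is the cost of a single sample at the finest level. Apart from that term, the speedup is fully quadratic.

\subsection{Roadmap}

\textbf{Why can samples be reused?}
Cut the stream into batches of length $\ell$. Only $s$ bits survive from one batch to the next, so most of the randomness in a batch is never used. A classical algorithm cannot in general recover it. If it reuses a batch, it repeats the same sampling error.

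A quantum sample is different, because we can test whether it is still fresh: apply $U^\dagger$ and compare the result with $\ket0$. A register that passes this test is exactly in the state $\ket\psi$, and is therefore independent of everything computed so far. We call a register \emph{disturbed} if it is orthogonal to $\ket\psi$. If at most $d$ of $M$ registers are disturbed, Grover search finds them all with $O(\sqrt{Md})$ calls.

\medskip\noindent\textbf{How do we disturb only a few samples?}
A short output is not enough by itself. Measuring the parity of $\ell$ fair coins, each in the state $\ket+$, disturbs all $\ell$ registers with probability $1/2$.

When the pool is multiplied by an amplitude $g(x)$, the number of disturbed registers is the degree in the Hoeffding decomposition \cite{Hoef} of $g$. Averaging over subsamples of a slightly larger pool damps the high degrees, and requires no knowledge of $P$. But we must average \emph{amplitudes}, while it is the \emph{probabilities} that have to be preserved. Averaging amplitudes loses some probability.

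The lost probability is a variance. It is therefore non-negative, and at most a quarter of the largest probability we started with. We treat it as a new function and smooth it in turn. After about $s$ repetitions, what is left is negligible even when summed over all $2^s$ outcomes.

\medskip\noindent\textbf{Proof agenda.}
An \emph{$(r,\ell,s)$-batch algorithm} starts from a fixed $Z_0$. In round $i=1,\dots,r$ it draws $Z_i\in\{0,1\}^s$ from a known distribution that depends on $Z_{i-1}$ and on $\ell$ fresh samples. Its memory within a round is unrestricted. The main step is the following.

\begin{proposition}[Recycling]\label{prop:recycle}
Fix an $(r,\ell,s)$-batch algorithm and $\eta\in(0,1/2)$. There is a circuit $\mathcal C$, whose description does not depend on $U$, that makes
\[
c=O\big(r\sqrt{\ell s}\,\log(rs/\eta)\big)
\]
calls and has the following property. For every code $U$ there are a state $\ket\Psi$, consisting of at most $3\ell$ copies of $\ket\psi$ and some zero ancillas, and a code $U'=U'^\dagger$ for the law of $Z_r$, such that
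\[
\big\|\,\mathcal C\ket\Psi\ket\varphi-\ket\Psi\,U'\ket\varphi\,\big\|\le\eta
\qquad\text{for every unit vector }\ket\varphi .
\]
Hence any quantum algorithm making $t$ calls to a code for $Z_r$ can be run with $3\ell+tc$ calls to $U$, up to total variation error $t\eta$.
\end{proposition}

Theorem~\ref{thm:stream} follows by balancing the setup cost $\ell$ against $(n/\ell)\sqrt{\ell s}$. Since the proposition produces a code, it can be placed inside Theorem~\ref{thm:KO}, which gives Theorem~\ref{thm:mean}. It can also be placed inside itself, which gives Theorem~\ref{thm:merge}.

\subsection{Our algorithm}\label{sec:alg}

Consider one round, with the previous state fixed. Let $f(y\mid x)$ be the probability that it outputs $y\in\{0,1\}^s$ on the batch $x\in\calX^\ell$. For an integer $1\le J\le\ell$, set
\[
m_j=\ell+j\lceil\ell/J\rceil\quad(0\le j\le J),\qquad M=m_J\le3\ell .
\]
For a set $I$ of indices, let $x_I$ be the corresponding subsequence of $x$, in increasing order. The subsampling operator $\mathsf A_j$ maps a function $g$ on $\calX^{m_{j-1}}$ to the function
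\[
(\mathsf A_jg)(x)=\E_I\,g(x_I),\qquad x\in\calX^{m_j},
\]
where $I$ is a uniformly random subset of $[m_j]$ of size $m_{j-1}$. For each $y$, define
\begin{equation}\label{eq:rec}
R_{0,y}=f(y\mid\cdot),\qquad
G_{j,y}=\mathsf A_j\sqrt{R_{j-1,y}},\qquad
R_{j,y}=\mathsf A_jR_{j-1,y}-G_{j,y}^2 .
\end{equation}
Thus $G_{j,y}$ is a smoothed amplitude and $R_{j,y}$ is the probability still unaccounted for. For $x\in\calX^M$, put
\begin{equation}\label{eq:v}
\ket{v(x)}=\sum_y\ket y\Bigg(\sum_{j=1}^J\binom M{m_j}^{-1/2}\!\!\sum_{I\subseteq[M],\,|I|=m_j}\!\!G_{j,y}(x_I)\ket{j,I}+\sqrt{R_{J,y}(x)}\,\ket{\star}\Bigg),
\end{equation}
where $\ket\star$ is one further basis vector. None of these objects depends on $P$.

\begin{algorithm}[H]
\caption{\textsc{Recycle}: one round}\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a pool in the state $\ket\psi^{\otimes M}$, a fresh workspace, and an integer $d\le M$.
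\STATE Controlled on the sample values $x\in\calX^M$ in the pool, prepare $\ket{v(x)}$ in the workspace.
\STATE Use Grover search to list the disturbed registers, assuming there are at most $d$.
\STATE Prepare $d$ new copies of $\ket\psi$ in the workspace. Swap each listed register with one of them.
\STATE \textbf{Output:} the register holding $y$, and the pool.
\end{algorithmic}
\end{algorithm}

\paragraph{Proof sketch.}
Two lemmas describe Algorithm~\ref{alg:round}. The first says that Step 2 is exact and gentle. The second says that Steps 3 and 4 restore the pool.

\begin{lemma}[Gentle sampling]\label{lem:gentle}
Each $\ket{v(x)}$ is a unit vector. After Step 2, for every code $U$:
\begin{enumerate}
\item \textbf{Law:} the output register has the distribution $p(y)=\E f(y\mid X_1,\dots,X_\ell)$.
\item \textbf{Disturbance:} the component with more than $d$ disturbed registers has squared norm at most $Je^{-d/(2J)}+2^s4^{-J}$.
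\end{enumerate}
\end{lemma}

\begin{lemma}[Repair]\label{lem:repair}
Steps 3 and 4 can be implemented unitarily with $O(\sqrt{Md})$ calls, without acting on the output register. They map every state with at most $d$ disturbed registers to a state of the form $\ket\psi^{\otimes M}\ket\chi$.
\end{lemma}

Taking $J$ and $d$ to be $\wO(s)$ gives a round of cost $\wO(\sqrt{\ell s})$. Chaining the rounds prepares a sample of $Z_r$ and returns the pool. Conjugating a reflection by this preparation gives the code $U'$. Appendix~\ref{app:main} contains the details.

\medskip\noindent\textbf{Optimality of our algorithm.}
Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The samples are records with names and pointers, and $F$ is found by following a chain of $k$ pointers among about $N$ records. A streaming algorithm waits for each record in turn, which takes about $kN$ samples. A quantum algorithm can search for each record in turn at total cost $k\sqrt N$, or collect all records at cost about $N$. We show that no strategy is much better when $N=k^2$.

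The exponent $1/2$ in Theorem~\ref{thm:merge} and the term $\sqrt n\,\sigma/\eps$ in Theorem~\ref{thm:mean} are also necessary. Both follow by taking a scaled sum of $n$ coin flips, since estimating the bias of a coin within $\theta$ needs $\Omega(1/\theta)$ calls \cite{NW}.

\section{Applications}\label{sec:app}

All costs in this section are simulator calls, under Assumptions 1--3.

\medskip\noindent\textbf{Stochastic optimization.}
Consider minimizing $\E f(\theta,X)$ over the unit ball of $\mathbb R^d$, where $f$ is known, convex and $1$-Lipschitz in $\theta$. Projected stochastic gradient descent with averaging has expected error $\eps$ after $O(\eps^{-2})$ steps \cite{NJLS}. It can be run with $O(\log(d/\eps))$ bits per coordinate. Theorem~\ref{thm:stream} gives the same guarantee with $\wO(d^{1/3}\eps^{-4/3})$ calls, which is a polynomial saving whenever $d\le\eps^{-2+\Omega(1)}$. This counts simulated scenarios, whereas \cite{SZ} counts gradient evaluations.

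\medskip\noindent\textbf{Paths, queues and sketches.}
Let the $X_t$ be integers of polynomial magnitude, and let $n$ be a power of two. The total, the largest prefix sum and the largest suffix sum of a block form a mergeable summary of $O(\log n)$ bits. They determine the running maximum of a random walk and the waiting time in a single-server queue. Theorem~\ref{thm:merge} samples these quantities at time $n$ with $n^{1/2+o(1)}$ calls. The same holds for every linear sketch of $n^{o(1)}$ bits, and for a product of $n$ i.i.d.\ elements in any semigroup of size $2^{n^{o(1)}}$.

\medskip\noindent\textbf{Plug-in estimators.}
Suppose a functional has $n$-sample estimators whose bias and variance are both $O(1/n)$. Theorem~\ref{thm:mean} with $n=\Theta(1/\eps)$ estimates it with $\wO(1/\eps)$ calls. One example is the entropic optimal transport cost between two distributions in the Euclidean unit ball, with quadratic cost and fixed regularization. There the constants do not depend on the dimension \cite{RS}.

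\medskip\noindent\textbf{Nested expectations with a non-linear inner functional.}
Consider $\E_X\,g(X,F(P_{Y\mid X}))$, with the marginal and conditional samplers of \cite{BHSW}. Suppose $g$ is bounded and uniformly Lipschitz in its second argument. Suppose also that $F$ is bounded and has estimators as in the previous paragraph, uniformly in $X$. For each fixed $X$, the conditional sampler meets Assumption 1. Theorem~\ref{thm:mean}, a median and clipping then give an inner estimate with mean-squared error $O(4^{-l})$ at cost $2^l\operatorname{poly}(l)$. This is all that the outer multilevel algorithm of \cite{BHSW} requires. Its cost $\wO(1/\eps)$ therefore extends from conditional means to all such $F$.

\section{Limitations and future directions}\label{sec:lim}

Our theorems reduce calls to the simulator, not total running time. Preparing \eqref{eq:v} may take exponentially many gates, and the pool occupies quantum memory. Appendix~\ref{app:gates} gives a variant of Theorem~\ref{thm:stream} with $\operatorname{poly}(n,2^s)$ gates when the update rules are efficient. This is polynomial for logarithmic memory. It would be useful to identify estimators for which recycling also takes sublinear time.

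Assumption 1 cannot simply be dropped. If the simulator takes an input, a one-bit streaming algorithm can ask for $n$ different bits and compute their parity, which needs $\Omega(n)$ quantum queries. Intermediate models, such as transition kernels that depend weakly on the state, remain to be understood.

Two quantitative questions are open. We do not know whether $\wO(\sqrt{ns})$ calls suffice for every mergeable algorithm. Nor do we know whether the second bound in Theorem~\ref{thm:mean} is tight when $1\ll\sigma^2/\eps^2\ll n$.

\appendix

\section{Proofs for the Main Algorithm}\label{app:main}

For $S\subseteq[M]$, let
\[
\Pi_S=\bigotimes_{i\in S}(\mathrm{Id}-\proj\psi)_i\otimes\bigotimes_{i\notin S}(\proj\psi)_i .
\]
This projects onto states whose set of disturbed registers is exactly $S$. Write $\Pi_{>d}=\sum_{|S|>d}\Pi_S$.

\subsection{Analysis of the gentle sampling step}

\begin{proof}[Proof of Lemma~\ref{lem:gentle}]
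\textbf{The remainder.} We claim that, pointwise,
\begin{equation}\label{eq:rem}
0\le R_{j,y}\le4^{-j}.
\end{equation}
This is clear for $j=0$. By \eqref{eq:rec}, $R_{j,y}(x)$ is the variance over $I$ of $\sqrt{R_{j-1,y}(x_I)}$. By induction that variable lies in $[0,2^{-(j-1)}]$, so its variance lies in $[0,4^{-j}]$.

\textbf{Law.} The product $\mathsf A_J\cdots\mathsf A_{j+1}$ averages over all subsets of $[M]$ of size $m_j$. Iterating the identity $\mathsf A_jR_{j-1,y}=G_{j,y}^2+R_{j,y}$ gives
\[
\mathsf A_J\cdots\mathsf A_1R_{0,y}=\sum_{j=1}^J\mathsf A_J\cdots\mathsf A_{j+1}(G_{j,y}^2)+R_{J,y}.
\]
At $x$, the right side is the squared norm of the $\ket y$ component of \eqref{eq:v}. The left side is the average of $f(y\mid x_I)$ over $|I|=\ell$. It sums to $1$ over $y$, so $\ket{v(x)}$ is a unit vector. Its expectation under $P^M$ is $p(y)$, which proves the first claim.

\textbf{Disturbance.} Let $E_i$ be the operator on $L^2(P^M)$ that integrates out coordinate $i$. The Hoeffding components of a function $g$ are the mutually orthogonal functions
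\[
g_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\;g .
\]
Put $g_{>d}=\sum_{|S|>d}g_S$. The map
\[
\iota(g)=\sum_{x\in\calX^M}\sqrt{P^M(x)}\;g(x)\bigotimes_{i=1}^M\ket{x_i}\ket{\mathrm{garbage}_{x_i}}
\]
is an isometry, and $(\proj\psi)_i\,\iota(g)=\iota(E_ig)$. Hence $\norm{\Pi_{>d}\,\iota(g)}=\norm{g_{>d}}$.

Next we bound the effect of subsampling. Let $g$ be a function on $\calX^{m_{j-1}}$, and write $g^I(x)=g(x_I)$. The component $(g^I)_S$ vanishes unless $S\subseteq I$. By Cauchy--Schwarz,
\[
\norm{(\mathsf A_jg)_S}^2=\big\|\E_I\big[\mathbf 1_{S\subseteq I}\,(g^I)_S\big]\big\|^2\le\Pr[S\subseteq I]\;\E_I\norm{(g^I)_S}^2 .
\]
Here $\Pr[S\subseteq I]\le(m_{j-1}/m_j)^{|S|}$. Since $m_j\le2J\lceil\ell/J\rceil$, we have $m_{j-1}/m_j\le1-1/(2J)$. Summing over $|S|>d$ gives
\begin{equation}\label{eq:damp}
\norm{(\mathsf A_jg)_{>d}}^2\le e^{-d/(2J)}\norm g^2 .
\end{equation}

The state after Step 2 is $\ket\Phi=\sum_e\iota(v_e)\ket e$, where $e$ runs over the workspace basis and $v_e(x)=\langle e|v(x)\rangle$. By \eqref{eq:v}, \eqref{eq:rem} and \eqref{eq:damp},
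\[
\norm{\Pi_{>d}\ket\Phi}^2\le\sum_{j,y}\norm{(G_{j,y})_{>d}}^2+\sum_y\E R_{J,y}
\le e^{-d/(2J)}\sum_{j=1}^J\sum_y\E R_{j-1,y}+2^s4^{-J}.
\]
Finally, $\E R_{j,y}\le\E R_{j-1,y}$ by \eqref{eq:rec}, so $\sum_y\E R_{j-1,y}\le1$ for every $j$.
\end{proof}

\subsection{Analysis of the repair step}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Controlled on an index $i$, swap register $i$ into a fixed position and apply $U^\dagger$ there. Flip a target bit if the result is not $\ket0$. Then apply $U$ and swap back. This uses two calls. On the range of $\Pi_S$, it leaves the pool unchanged and acts on the index and target as the membership oracle of $S$. We may therefore run any search algorithm and analyze each $S$ separately.

If exactly $t$ of $M$ items are marked, exact amplitude amplification finds one with certainty using $O(\sqrt{M/t})$ queries \cite{BHMT}. We use it in the standard way (see \cite{GW}). For $t=d,d-1,\dots,1$, run it on the elements of $S$ not yet listed, assuming there are exactly $t$. Check the returned index, and list it if it is a new element of $S$. All measurements are deferred.

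If $|S|\le d$, then by induction at most $t$ elements are missing before step $t$. Indeed, if exactly $t$ are missing, that step finds one. So the final list is exactly $S$. The cost is $\sum_{t\le d}O(\sqrt{M/t})=O(\sqrt{Md})$.

Step 4 uses $d\le\sqrt{Md}$ more calls. The registers outside $S$ are already in the state $\ket\psi$, and those in $S$ are replaced by $\ket\psi$. The claim follows by linearity.
\end{proof}

\subsection{From one round to a code}

\begin{proof}[Proof of Proposition~\ref{prop:recycle}]
Put $\xi=\eta/(10r)$ and $J=\lceil s+\log_2(1/\xi)\rceil$. If $J>\ell$, take $M=0$ and implement each round directly with $\ell\le\sqrt{\ell J}$ calls. Then \eqref{eq:round} below holds with no error. Otherwise take $M$ as in Section~\ref{sec:alg} and
\[
d=\min\big\{M,\ \lceil2J\ln(2J/\xi^2)\rceil\big\}.
\]
Lemma~\ref{lem:gentle} gives $\norm{\Pi_{>d}\ket\Phi}\le\xi$, which is trivial when $d=M$. In both cases a round costs $O(\sqrt{\ell s}\log(rs/\eta))$ calls. Write $\ket\Psi=\ket\psi^{\otimes M}$.

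\textbf{One round.} By Lemma~\ref{lem:repair}, the vector $(\mathrm{Id}-\Pi_{>d})\ket\Phi$ is mapped to $\ket\Psi\sum_y\ket y\ket{\chi_y}$. Neither $\Pi_{>d}$ nor the repair acts on the output register, so
\[
\norm{\chi_y}^2\le p(y),\qquad\sum_y\big(p(y)-\norm{\chi_y}^2\big)\le\xi^2 .
\]
Rescale each $\chi_y$ to have norm $\sqrt{p(y)}$, choosing any direction if it is zero. This moves the vector by at most $\xi$, because $(a-b)^2\le a^2-b^2$ for $0\le b\le a$. The circuit $W_i$ for round $i$, controlled on the previous state $z$, therefore satisfies
\begin{equation}\label{eq:round}
\big\|W_i\ket\Psi\ket z\ket0-\ket\Psi\ket z\ket{\psi_{i,z}}\big\|\le2\xi .
\end{equation}
Here $\ket{\psi_{i,z}}$ is a unit vector whose output register has exactly the law of $Z_i$ given $Z_{i-1}=z$. The errors for different $z$ are orthogonal. So \eqref{eq:round} also holds for superpositions of $z$ entangled with earlier workspaces.

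\textbf{All rounds.} Let $W=W_r\cdots W_1$, with a new workspace for each round. By the triangle inequality,
\[
\norm{W\ket\Psi\ket0-\ket\Psi\ket{\psi'}}\le2r\xi
\]
for a unit vector $\ket{\psi'}$ whose last output register has exactly the law of $Z_r$.

\textbf{The code.} Add a flag qubit and define
\[
\ket w=\frac{\ket0\ket0-\ket1\ket{\psi'}}{\sqrt2},\qquad U'=\mathrm{Id}-2\proj w .
\]
Then $U'=U'^\dagger$ and $U'\ket0\ket0=\ket1\ket{\psi'}$, so $U'$ is a code for $Z_r$.

Let $W'$ put the flag in the state $(\ket0-\ket1)/\sqrt2$ and then apply $W$ controlled on it. We have $\norm{W'\ket{\Psi,0,0}-\ket{\Psi,w}}\le2r\xi$. Hence
\[
W'\big(\mathrm{Id}-2\proj{\Psi,0,0}\big)W'^\dagger
\]
is within $8r\xi$ of $\mathrm{Id}-2\proj{\Psi,w}$ in operator norm. The latter operator maps $\ket\Psi\ket\varphi$ to $\ket\Psi\,U'\ket\varphi$.

It remains to implement the middle reflection. With the membership oracle above, Grover search decides whether $S$ is empty with error probability at most $\xi^2$, using $O(\sqrt M\log(1/\xi))$ calls \cite{BBHT}. Run it on zero ancillas. Flip the sign if it answers ``empty'' and the flag and workspace are zero. Then run it backwards. On the range of each $\Pi_S$, this is within $2\xi$ of the desired reflection with the ancillas returned to zero. These ranges are orthogonal and are preserved, so the same bound holds for every input. We include the ancillas in $\ket\Psi$.

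The resulting circuit $\mathcal C$ has error at most $8r\xi+2\xi\le\eta$ and the stated cost. For the last claim, prepare $\ket\Psi$ once and replace the $t$ calls to $U'$ by $\mathcal C$, one at a time. Controlled calls use the controlled version of $\mathcal C$. The final state moves by at most $t\eta$.
\end{proof}

\subsection{Proofs of the main upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
If $s>n$, run the classical algorithm. Otherwise let $\ell=\lceil n^{2/3}s^{1/3}\rceil\le n$ and $r=\lceil n/\ell\rceil\le2n/\ell$. The streaming algorithm is an $(r,\ell,s)$-batch algorithm that ignores any surplus samples. Proposition~\ref{prop:recycle} with $t=1$ and $\eta=\delta$ gives the cost
\[
3\ell+O\big(n\sqrt{s/\ell}\,\log(n/\delta)\big)=O\big(n^{2/3}s^{1/3}\log(n/\delta)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Write $n=2^h$. Set $a_0=h$, $a_j=\lfloor a_{j-1}/2\rfloor$ and $K_j=2^{a_{j-1}-a_j}$. Let $P_0=P$, and for $j\ge1$ let $P_j$ be the law of a summary at height $h-a_j$. A sample from $P_j$ is an $s$-bit randomized function of $K_j$ i.i.d.\ samples from $P_{j-1}$.

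Take $\eta=\delta/n^2$. By Proposition~\ref{prop:recycle} with $r=1$, an algorithm that makes $t_j$ calls to a code for $P_j$ can be replaced by one that makes at most
\[
t_{j-1}=3K_j+t_jB\sqrt{K_j}
\]
calls to a code for $P_{j-1}$, with error $t_j\eta$. Here $B=O(\sqrt s\log(ns/\delta))$, and we may take $B\ge2$.

The root can be computed from $t_q=2^{a_q}$ samples of $P_q$. We apply the replacement for $j=q,\dots,1$. Since $\prod_{i<j}\sqrt{K_i}=2^{(h-a_{j-1})/2}$ and $K_j\le\sqrt2\cdot2^{a_{j-1}/2}$, we obtain
\[
t_0\le\sum_{j=1}^q3\sqrt2\,B^{j-1}\sqrt n+B^q\,2^{a_q/2}\sqrt n\le6B^qn^{1/2+2^{-q-1}} .
\]
If the right side exceeds $n$, run the classical algorithm instead. Otherwise $q\le n$ and $t_j\le t_0\le n$, so the total error is at most $qn\eta\le\delta$. The last claim follows by letting $q$ grow slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Evaluate $T$ once, using $n$ calls, and let $T_0$ be the result. With probability at least $0.99$ we have $|T_0-\E T|\le10\sigma$. Then a fresh evaluation satisfies $\E(T-T_0)^2\le101\sigma^2$.

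Clip $T-T_0$ to $[-A,A]$ with $A=404\sigma^2/\eps$, and round to the nearest multiple of $\eps/2$. Each operation changes the mean by at most $\eps/4$. The result $T'$ has standard deviation at most $2\sigma$ and takes $O(\log(2\sigma/\eps))$ bits to write. Theorem~\ref{thm:KO} estimates $\E T'$ within $\eps/2$ using $t=O(\sigma/\eps)$ calls to a code for $T'$. Proposition~\ref{prop:recycle} with $r=1$, $\ell=n$ and $\eta=1/(100t)$ supplies them at cost $\wO(n+\sqrt n\,\sigma/\eps)$. We add $T_0$ to the estimate.

For the second claim, let $\ell=\lceil s^{1/3}(n\sigma/\eps)^{2/3}\rceil$. If $\ell>n$, use the first claim. Otherwise apply Proposition~\ref{prop:recycle} with $r=\lceil n/\ell\rceil$ inside Theorem~\ref{thm:KO}. The cost is $\wO(\ell+(\sigma/\eps)\,n\sqrt{s/\ell})=\wO(\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlmc}]
Choose $L=\alpha^{-1}\log_2(1/\eps)+O(1)$ so that the bias is at most $\eps/2$. Let $n_l=O(2^{\gamma l})$ be the number of samples at level $l$. Let $\sigma_l=\Theta(2^{-\beta l/2})$ bound the standard deviation of $\Delta_l$. Since $\beta\le2\alpha$, we may take $\sigma_l\ge\eps$ for $l\le L$.

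Estimate each $\E\Delta_l$ within $\eps/(2L+2)$ by Theorem~\ref{thm:mean}, taking medians so that each failure probability is at most $1/(3L+3)$. The two bounds follow from $\sqrt{n_l}\,\sigma_l/\eps=O(\sqrt{C_{\rm cl}})$, $n_l=O(\eps^{-\gamma/\alpha})$ and $n_l\sigma_l/\eps=O(C_{\rm qa})$.
\end{proof}

\section{Lower Bound for Streaming Algorithms}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The proof uses Zhandry's recording technique \cite{Zha}. Its progress recurrence is of the kind used in \cite{HM}, and its treatment of queries made before a challenge is known follows the idea of \cite{CGLQ}.

\subsection{The hard instance}

Let $k\ge2$ be even, let $N=k^2$, and let $L\ge\max\{400,\,2\log_2k+14\}$ be a multiple of $4$. An instance consists of functions
\[
H_l:[R]\to\Z_N,\qquad V_{j,l}:\Z_N\to\Z_N^L\qquad(l\in[L],\ j\in[k]).
\]
We call $l$ a \emph{track}, $j$ a \emph{layer}, and an element of $\Z_N$ a \emph{name}. The simulator maps a uniform seed $(l,\rho)\in[L]\times[R]$ to the record
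\[
\big(l,\,a,\,V_{1,l}(a),\dots,V_{k,l}(a)\big),\qquad a=H_l(\rho).
\]
Define pointers $\pi_j\in\Z_N^L$ by
\[
\pi_1=0,\qquad\pi_{j+1}=\sum_{l=1}^LV_{j,l}(\pi_j[l]).
\]
The answer $F_0$ is the parity of the first coordinate of $\pi_{k+1}$.

Let $\mathcal P_0$ consist of the resulting distributions in which every pair $(l,a)$ has probability at least $1/(2LN)$. On $\mathcal P_0$, the answer is a function of the distribution. We take $R$ so large that uniformly random $H_l$ give a member of $\mathcal P_0$ with probability at least $0.99$.

A streaming algorithm spends $\lceil2LN\ln(10kL)\rceil$ samples on each layer. It stores $\pi_j$, the partial sum for $\pi_{j+1}$, and one bit per track to record whether that summand has been added. Each of the $kL$ required records is missed with probability at most $1/(10kL)$. So the algorithm succeeds with probability at least $0.9$, using
\begin{equation}\label{eq:resources}
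O\big(Lk^3\log(kL)\big)\ \text{samples}\qquad\text{and}\qquad O(L\log k)\ \text{bits}.
\end{equation}

\begin{proposition}\label{prop:chain}
Let $\tau=\lfloor Lk/400\rfloor$ and $Q=k\tau$. For uniformly random $H$ and $V$, a quantum algorithm that makes $Q$ queries to the map from seeds to records outputs $F_0$ with probability less than $0.53$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:chain}}

\paragraph{Recording the queries.}
After a Fourier transform on the response register, a query multiplies the basis state $\ket{l,\rho,b,b_1,\dots,b_k}$ by
\[
\exp\Big(\frac{2\pi i}N\Big(ba+\sum_j b_j\cdot V_{j,l}(a)\Big)\Big),\qquad a=H_l(\rho),
\]
where $b\in\Z_N$ and $b_j\in\Z_N^L$. This form includes inverse and controlled queries.

Give each value $H_l(\rho)$ and each value $V_{j,l}(a)$ its own register, initially in uniform superposition. A query is then a diagonal unitary $O$. We call the $H$-registers \emph{cells}. A $V$-register is \emph{excited} if it is orthogonal to the uniform superposition.

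Add a basis vector $\ket\bot$ to each cell, and let $O$ act trivially when the queried cell holds $\bot$. Let $\ket u$ be the uniform superposition of names. The reflection
\[
\Sigma=\mathrm{Id}-(\ket\bot-\ket u)(\bra\bot-\bra u)
\]
swaps $\ket\bot$ and $\ket u$. Change basis by $\Sigma$ in every cell. The cells now start in $\ket\bot$, and a query to $(l,\rho)$ becomes $\widetilde O=\Sigma O\Sigma$, with $\Sigma$ acting on that cell only. The joint law of $V$ and the algorithm's output is unchanged.

In each term of its expansion, a query changes one cell and at most one register in each layer. The state is therefore always supported on configurations with
\begin{equation}\label{eq:support}
\text{at most $Q$ cells different from $\bot$, and at most $Q$ excited registers in each layer.}
\end{equation}

The pointer $\pi_j$ is an observable on layers $1,\dots,j-1$, diagonal in the computational basis. Let $\Gamma_j$ be the projector that reads $\pi_j$ and checks that fewer than $L/2$ of the $L$ registers $V_{j,l}(\pi_j[l])$ are excited. It acts only on layers $1,\dots,j$.

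\begin{lemma}\label{lem:hidden}
Suppose $\Gamma_j\ket\varphi=\ket\varphi$, and let $A$ be an operator that does not act on layers $1,\dots,j$. Then, for every $z\in\Z_N^L$,
\[
\bra\varphi\,\mathbf 1[\pi_{j+1}=z]\,A\,\ket\varphi=N^{-L}\bra\varphi A\ket\varphi .
\]
\end{lemma}

\begin{proof}
Expand the indicator in characters of $\Z_N^L$. It suffices to show that $\bra\varphi\chi(\pi_{j+1})A\ket\varphi=0$ for each nontrivial character $\chi$. Fix the values in layers $1,\dots,j-1$. Then $\chi(\pi_{j+1})=\prod_l\chi(V_{j,l}(\pi_j[l]))$, and each factor maps an unexcited register to an excited one. The vector $A\ket\varphi$ lies in the range of $\Gamma_j$, so in each of its components more than $L/2$ of these registers are unexcited. After applying $\chi(\pi_{j+1})$, more than $L/2$ are excited. The result is orthogonal to $\ket\varphi$.
\end{proof}

\paragraph{The speed of progress.}
For a fixed layer $j$, call a name $a$ \emph{touched in track $l$} if some cell of track $l$ holds $a$, or if $V_{j,l}(a)$ is excited. Let $D_j$ be the observable that counts the tracks $l$ in which $\pi_j[l]$ is touched. We write $[D_j\ge i]$ for its spectral projectors. Note that $\mathrm{Id}-\Gamma_j\le[D_j\ge L/2]$.

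\begin{lemma}\label{lem:speed}
If $W$ consists of $\tau$ queries interleaved with operations on the algorithm's own registers, then
\[
\big\|\,[D_j\ge L/2]\;W\;[D_j<L/4]\,\big\|\le2^{-L/2}.
\]
\end{lemma}

\begin{proof}
All these operators are diagonal on layers $1,\dots,j-1$, so we may fix $\pi_j$. Consider a query to $(l,\rho)$. It does not affect other tracks, so it changes $D_j$ by at most one.

Put $a=\pi_j[l]$, and let $E=\proj a$ on the queried cell. The projector onto ``$a$ is not touched in track $l$'' is $\Lambda=(\mathrm{Id}-E)\Lambda'$, where $\Lambda'$ acts on the other cells and on $V_{j,l}(a)$. The formula for $\Sigma$ gives $\norm{E\Sigma(\mathrm{Id}-E)}\le\sqrt{2/N}$. Write
\[
(\mathrm{Id}-\Lambda)\widetilde O\Lambda=(\mathrm{Id}-\Lambda)\Sigma O\,E\Sigma\Lambda+(\mathrm{Id}-\Lambda)\Sigma\,O(\mathrm{Id}-E)\Sigma\Lambda .
\]
The first term has norm at most $\sqrt{2/N}$. In the second, $O(\mathrm{Id}-E)$ does not act on $V_{j,l}(a)$ or on the other cells. So $O(\mathrm{Id}-E)\Sigma\Lambda$ maps into the range of $\Lambda$. Also $(\mathrm{Id}-\Lambda)\Sigma\Lambda=\Lambda'E\Sigma(\mathrm{Id}-E)$, which gives the same bound for the second term. The part of a query that raises $D_j$ therefore has norm at most $2\sqrt{2/N}\le3/k$.

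Start from a unit vector with $D_j<L/4$. Let $w_{t,i}$ be the norm of the component with $D_j\ge L/4+i$ after $t$ queries. Then $w_{t,0}\le1$, and for $i\ge1$ we have $w_{0,i}=0$ and
\[
w_{t+1,i}\le w_{t,i}+(3/k)\,w_{t,i-1}.
\]
Hence
\[
w_{\tau,L/4}\le\binom\tau{L/4}\Big(\frac3k\Big)^{L/4}\le\Big(\frac{12e\tau}{Lk}\Big)^{L/4}\le4^{-L/4}.\qedhere
\]
\end{proof}

\paragraph{One layer per phase.}
Let $\ket{\varphi_j}$ be the state after $j\tau$ queries, including the algorithm's operations that follow them. Put $\Gamma_0=\mathrm{Id}$ and $e_j=\norm{(\mathrm{Id}-\Gamma_j)\ket{\varphi_j}}$. We show that
\begin{equation}\label{eq:phase}
e_j\le e_{j-1}+2\cdot2^{-L/2}.
\end{equation}

Let $\ket\varphi=\Gamma_{j-1}\ket{\varphi_{j-1}}$. We first bound its component with $D_j\ge L/4$. For $j=1$ this component is zero. For $j\ge2$, write
\[
[D_j\ge L/4]=\sum_z\mathbf 1[\pi_j=z]\,A_z ,
\]
where $A_z$ checks that $z[l]$ is touched in at least $L/4$ tracks. The operator $A_z$ acts only on the cells and on layer $j$. Lemma~\ref{lem:hidden} gives
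\[
\norm{[D_j\ge L/4]\ket\varphi}^2=\bra\varphi\,\E_zA_z\,\ket\varphi,\qquad z\text{ uniform in }\Z_N^L .
\]

The $A_z$ are all diagonal with respect to the cell values and the excitation pattern of layer $j$. The projector $\Gamma_{j-1}$ acts on other registers, so $\ket\varphi$ still satisfies \eqref{eq:support} for the cells and for layer $j$. In any such configuration, the fractions $p_l$ of touched names satisfy $\sum_lp_l\le2Q/N$. The coordinates of $z$ are independent, so a union bound over sets of $L/4$ tracks gives
\[
\Pr_z\big[z[l]\text{ is touched for at least $L/4$ tracks}\big]\le\frac{(2Q/N)^{L/4}}{(L/4)!}\le\Big(\frac{8eQ}{LN}\Big)^{L/4}\le2^{-L},
\]
using $Q\le LN/400$. Thus $\norm{[D_j\ge L/4]\ket\varphi}\le2^{-L/2}$.

Now split $\ket{\varphi_{j-1}}$ into the three parts $(\mathrm{Id}-\Gamma_{j-1})\ket{\varphi_{j-1}}$, $[D_j\ge L/4]\ket\varphi$ and $[D_j<L/4]\ket\varphi$. The first two have norms at most $e_{j-1}$ and $2^{-L/2}$. By Lemma~\ref{lem:speed}, the third contributes at most $2^{-L/2}$ to $e_j$. This proves \eqref{eq:phase}.

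It follows that $e_k\le2k\,2^{-L/2}\le1/64$. By Lemma~\ref{lem:hidden}, in the vector $\Gamma_k\ket{\varphi_k}$ the pointer $\pi_{k+1}$ is uniform and independent of the algorithm's output. Since $N$ is even, $F_0$ is then a fair bit. The success probability is at most $(1/\sqrt2+1/64)^2<0.53$. \qed

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An algorithm that computes $F_0$ on $\mathcal P_0$ with probability $2/3$ succeeds on a random instance with probability at least $0.66$. By Proposition~\ref{prop:chain} it makes more than $Q=\Omega(Lk^2)$ queries. A call to the code of this simulator can be made with one query, so the bound applies to calls as well.

Let $L$ be the largest multiple of $4$ with $L\le s/(C_1\log n)$. Let $k$ be the largest even integer with $k^3\le n/(C_2L\log n)$. Choose $C_2$ large, then $C_1\ge8C_2$ large, and then $C_0$ large. Then $k\ge2$, the lower bound required of $L$ holds, and the resources in \eqref{eq:resources} are at most $n$ samples and $s/2$ bits. Moreover,
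\[
Lk^2=\Omega\big(L^{1/3}(n/\log n)^{2/3}\big)=\Omega\big(n^{2/3}s^{1/3}/\log n\big).
\]

Finally, append to each sample an independent coin with heads probability $\frac12\pm2/\lfloor\sqrt n\rfloor$. Let $\mathcal P$ be the resulting family, and let $F$ be the XOR of $F_0$ with the bit that encodes this sign. A counter of $O(\log n)$ bits recovers the sign from $n$ samples with error at most $e^{-8}$. So the streaming algorithm succeeds with probability at least $0.8$.

With the records fixed, a classical algorithm must distinguish two coins at relative entropy $O(1/n)$, which takes $\Omega(n)$ samples. With the sign fixed, the coin can be simulated without queries, so the quantum lower bound is unchanged.
\end{proof}

\section{A Variant with Fewer Gates}\label{app:gates}

For a single simulation, it is enough to control the expected disturbance. This permits a simpler measurement.

\begin{proposition}
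Let $s\le n$. Suppose that $U$ acts on at most $b$ qubits and that the transition probabilities of an $(n,s)$-streaming algorithm are rational numbers computed by circuits of size at most $b$. Then the algorithm can be simulated with error $\delta$ using $O(n^{2/3}s^{1/3}\log(n/\delta))$ calls in expectation and $\operatorname{poly}(n,2^s,b,\log(1/\delta))$ other gates.
\end{proposition}

\begin{proof}
Use batches of length $\ell=\lceil n^{2/3}s^{1/3}\rceil$ and a pool of $2\ell$ registers. In a given round, for $m\ge\ell$ and $x\in\calX^m$, let $K_m(x)$ be the average of the distributions $f(\cdot\mid x_I)$ over all $I\subseteq[m]$ of size $\ell$. It is computed by dynamic programming over the position in $x$, the number of samples selected, and the state.

Choose $m$ uniformly from $\{\ell+1,\dots,2\ell\}$. Controlled on the first $m$ samples, compute $K_m(x)$, prepare $\sum_y\sqrt{K_m(x)(y)}\ket y$, and uncompute $K_m(x)$. Measure $y$, which has the correct law.

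Let $D$ be the number of disturbed registers. Let $\mathsf H_m\in[0,s\ln2]$ be the expected entropy of $K_m(X_1,\dots,X_m)$, and let $X_{-i}$ denote the sample with entry $i$ deleted. By the isometry $\iota$ of Appendix~\ref{app:main},
\begin{align*}
\E[D\mid m]&=\sum_{i=1}^m\E\big\|(1-E_i)\sqrt{K_m}(X)\big\|^2
\le\sum_{i=1}^m\E\big\|\sqrt{K_m(X)}-\sqrt{K_{m-1}(X_{-i})}\big\|^2\\
&\le\sum_{i=1}^m\E\,\mathrm{KL}\big(K_{m-1}(X_{-i})\,\big\|\,K_m(X)\big)=m(\mathsf H_m-\mathsf H_{m-1}).
\end{align*}
The first inequality holds because $E_i$ is the orthogonal projection onto functions that do not depend on $X_i$. The second is $\norm{\sqrt p-\sqrt{p'}}^2\le\mathrm{KL}(p\|p')$. The last equality holds because $K_m(x)$ is the average of the $K_{m-1}(x_{-i})$. Averaging over $m$, the entropies telescope, and $\E D\le2s\ln2$.

To repair the pool, use the search of \cite{BBHT}. It finds one of $t\ge1$ remaining disturbed registers with $O(\sqrt{\ell/t})$ expected calls. Restart it after a sufficiently large constant times $\sqrt\ell$ calls, and stop after $O(\log(n/\delta))$ consecutive failures. Then replace the registers found. By Jensen's inequality, the expected cost of a round that starts with a fresh pool is
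\[
O\big(\E\sqrt{\ell D}+\sqrt\ell\log(n/\delta)\big)=O\big(\sqrt{\ell s}\log(n/\delta)\big).
\]

Whenever no disturbed register is missed, the pool is restored exactly. The probability of a miss in any round, and the error from finite-precision gates, can both be made smaller than any fixed power of $\delta/n$. The worst-case cost is $\operatorname{poly}(n)\log(1/\delta)$, so these events do not affect the bound on the expectation. Summing over the $\lceil n/\ell\rceil$ rounds proves the claim.
\end{proof}

\end{document}
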